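# THE COST OF NON-NEGATIVITY AND UNIT MASS IN KERNEL DENSITY ESTIMATION ON A COMPACT SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear kernel estimators of a density with bounded first and second derivatives, taken with respect to a known measure on a compact set $\Omega\subset\mathbb R^d$. The kernels may be unrestricted, non-negative, or non-negative with unit mass. For every $\Omega$ we express the minimax mean integrated squared error of each class, in the worst case over the measure, through a packing number of $\Omega$. The answer is sharp up to constants and an additive $1/n$, with a further logarithmic factor for the second class. In the third class it is attained by an analogue of the gamma kernel built from entropic optimal transport. We then find the rates, up to logarithmic factors, on the worst supports of covering dimension $s$. Non-negativity preserves the rate $n^{-4/(s+4)}$ if and only if $s\ge d-1$, and non-negativity with unit mass preserves it if and only if $s=d$. For $s=1$ and $d=3$ the three rates are $n^{-4/5}$, $n^{-8/11}$ and $n^{-16/23}$.

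*Key words and phrases:* Boundary bias, entropic optimal transport, gamma kernels, minimax risk, non-negative kernels, packing numbers.

## 1. Introduction

This paper asks how much accuracy is lost when the kernel of a density estimator on a restricted support has to be non-negative. Boundary kernels (Müller (1991)) and local linear fitting (Jones (1993)) remove boundary bias by allowing negative weights. Chen (2000) showed that on $[0,\infty)$ negative weights are not needed: gamma kernels have a mean integrated squared error (MISE) of order $n^{-4/5}$, although their variance is inflated by a factor $x^{-1/2}$ near the origin. Similar constructions exist for the interval (Chen (1999), Jones and Henderson (2007)) and the simplex (Ouimet and Tolosana-Delgado (2022)). Diffusion estimators (Botev *et al.* (2010)) are non-negative and also integrate to one.

The minimax theory of these methods treats one kernel family on one support at a time; see Bertin and Klutchnikoff (2011), Bertin *et al.* (2023) and Ouimet (2026). For complicated supports there is a pointwise theory based on local polynomials, whose weights have both signs (Bertin *et al.* (2025), Bertin and Klutchnikoff (2026)). These results do not say what the best non-negative kernel can do on a general support, or what it costs to require in addition that the estimate integrate to one.

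We answer both questions for densities with two bounded derivatives with respect to a known measure on a compact set. Theorem 1 shows that, in the worst case over the measure, each constraint corresponds to its own notion of packing. Theorem 2 evaluates the packing numbers for sets that can be covered by $O(\tau^{-s})$ balls of radius $\tau$. Up to logarithmic factors, the worst-case rate is $n^{-2/(2+\nu)}$. Without constraints $\nu=s/2$. For non-negative kernels of unit mass,
$$\nu=s\,(1-2^{-d/s})$$
when $s$ is an integer dividing $d$, and a finite-dimensional max-min formula gives $\nu$ in general. For $s\le d-1$, dropping the mass constraint has the effect of replacing $d$ by $d-1$.

The behaviour found by Chen therefore extends to all bounded sets of positive volume and to smooth compact manifolds, but it can fail by a power of $n$ on irregular sets of lower dimension. These are statements about linear estimators. A signed estimate can be made into a density by a non-linear correction without increasing its error (Glad *et al.* (2003)).

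Section 2 introduces the estimators and a new kernel, and bounds its bias. Section 3 relates variance to packing. Section 4 gives the minimax risks on a given support, and Section 5 the rates for a given dimension. Section 6 contains examples.

## 2. Kernel estimators and their bias

Let $\Omega$ be a non-empty compact subset of the closed unit ball $B$ of $\mathbb R^d$, and let $\mu$ be a known probability measure on $\Omega$. The usual choice is a normalized Lebesgue or surface measure. We observe a random sample $X_1,\dots,X_n$ with density $f$ relative to $\mu$. The class $\mathcal F(\mu)$ consists of the $\mu$-densities which are restrictions of $C^2$ functions on $B$ with $|\nabla f|\le1$ and Hessian of operator norm at most 2. They satisfy $f\le3$ and
$$|f(t)-f(x)-\nabla f(x)\cdot(t-x)|\le|t-x|^2. \tag{2.1}$$
In Sections 2–4, the positive constants $c,C$ and those implied by $\asymp$ depend only on $d$. The norm of $L^2(\mu)$ is written $\|\cdot\|$.

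A kernel $K\in L^2(\mu\otimes\mu)$ defines the estimator
$$\hat f(x)=n^{-1}\sum_{i=1}^nK(x,X_i).$$
With $Kf(x)=\int K(x,t)f(t)\,d\mu(t)$, we have
$$\mathrm{MISE}(K,f)=E\|\hat f-f\|^2\le\|Kf-f\|^2+\frac3n\iint K^2\,d\mu\,d\mu. \tag{2.2}$$

We compare three classes. The class $\mathcal K_0$ contains all kernels, and $\mathcal K_1$ the non-negative ones. The class $\mathcal K_2$ contains the non-negative kernels of *unit mass*, that is, with $\int K(x,t)\,d\mu(x)=1$ for all $t$. For these, $\hat f$ is always a density. Put
$$R_j(\mu,n)=\inf_{K\in\mathcal K_j}\ \sup_{f\in\mathcal F(\mu)}\mathrm{MISE}(K,f),\qquad R_j(\Omega,n)=\sup_\mu R_j(\mu,n).$$

We now construct a member of $\mathcal K_2$ for each bandwidth $b>0$. Let $T(x)=(x,|x|^2)$. Let $\omega$ be the probability density proportional to $(1-|\theta|^2)^2$ on the closed unit ball $\Theta$ of $\mathbb R^{d+1}$. Choose functions $\kappa$ and $v$ so that
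$$\pi(x,\theta)=\exp\big[\{\theta\cdot T(x)-\kappa(\theta)-v(x)\}/b\big]$$
satisfies
$$\int\pi(x,\theta)\,d\mu(x)=1,\qquad\int\pi(x,\theta)\,\omega(\theta)\,d\theta=1. \tag{2.3}$$
This is the Schrödinger system of entropic optimal transport. For two probability measures and a bounded cost, here $-\theta\cdot T(x)$, it has bounded solutions which satisfy the equations almost everywhere (Di Marino and Gerolin (2020)). Redefining $\kappa$ and $v$ by the equations makes them smooth and makes (2.3) hold everywhere. The *transport kernel* is
$$K_b(x,t)=\int\pi(x,\theta)\,\pi(t,\theta)\,\omega(\theta)\,d\theta. \tag{2.4}$$
It is positive and symmetric, and by (2.3) it integrates to one in each argument. Its form is that of a Bernstein–Durrmeyer operator; see Berdysheva and Li (2014) for such operators with a general measure.

**Lemma 1.** *For every $\mu$ and $f\in\mathcal F(\mu)$, $\|K_bf-f\|\le Cb$.*

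*Proof.* Differentiating the first equation in (2.3) gives $\nabla\kappa(\theta)=\int T(t)\pi(t,\theta)\,d\mu(t)$. Since $\omega$ vanishes on the boundary of $\Theta$, integration by parts gives
$$\begin{aligned}\int K_b(x,t)\{T(t)-T(x)\}\,d\mu(t)&=\int\{\nabla\kappa(\theta)-T(x)\}\,\pi(x,\theta)\,\omega(\theta)\,d\theta\\&=b\int\pi(x,\theta)\nabla\omega(\theta)\,d\theta=:b\,\xi(x).\end{aligned}\tag{2.5}$$
By the Cauchy–Schwarz inequality and (2.3), $\int|\xi|^2d\mu\le\int|\nabla\omega|^2/\omega\,d\theta\le C$. Also
$$|t-x|^2=(-2x,1)\cdot\{T(t)-T(x)\}. \tag{2.6}$$
Hence (2.1) and (2.5) give $|K_bf(x)-f(x)|\le4b|\xi(x)|$. ∎

The integration by parts is the conjugate prior identity of Diaconis and Ylvisaker (1979), and it is also the mechanism behind the gamma kernel. Take $T(x)=x$ and $\kappa(\theta)=\omega(\theta)=e^\theta$ on the real line. Under $\pi(x,\theta)\omega(\theta)\,d\theta$, the variable $e^\theta$ then has Chen's Gamma$(x/b+1,b)$ distribution, and the second equality in (2.5) says that its mean is $x+b$.

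## 3. Variance

Call $x_1,\dots,x_N$ a *$b$-packing of type* 0, 1 or 2 if there are vectors $p_k$ with $|p_k|\le1$ and numbers $\phi_k$ such that, for all $i\ne k$,
$$\begin{aligned}&\text{type 0:}&&|x_i-x_k|^2\ge b,\\&\text{type 1:}&&|x_i-x_k|^2-p_k\cdot(x_i-x_k)\ge b,\\&\text{type 2:}&&\phi_i-\phi_k-p_k\cdot(x_i-x_k)\ge b.\end{aligned}$$
Type 0 is ordinary separation. In type 1 each point lies on a sphere which leaves all the others outside, with a margin. In type 2 there is a convex function whose supporting plane at each point passes at least $b$ below its values at the others.

Let $P_j(b)$ be the largest size of a $b$-packing of type $j$ in $\Omega$. Taking $\phi_k=|x_k|^2/3$ and slopes $(2x_k+p_k)/3$ shows that $P_0(b)\le P_1(b)\le P_2(b/3)$.

Adding two type 2 inequalities gives
$$(p_i-p_k)\cdot(x_i-x_k)\ge2b. \tag{3.1}$$
Suppose that the points lie in a box with sides $\ell_1,\dots,\ell_d$, and let $\Lambda=\mathrm{diag}(\sqrt{\ell_l})$. By (3.1) the points $\Lambda^{-1}x_k+\Lambda p_k$ are $\sqrt{8b}$ apart, and they lie in a box with sides $3\sqrt{\ell_l}$. Therefore
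$$P_2(b)\le C\prod_{l=1}^d\big(1+\sqrt{\ell_l/b}\,\big). \tag{3.2}$$
This change of variables is due to Minty (1962). Versions of it appear in Dudley (1974) and, for entropic transport, in Carlier *et al.* (2023).

We pass from packings to variances by a random sampling argument of the kind used by Clarkson and Shor (1989).

**Lemma 2.** *Let $\lambda$ be a finite measure on $\Omega$, let $S\subset\Omega$ be measurable, and let $m>0$. For $x\in S$ let $Q(x)$ be a set with $\lambda\{Q(x)\}\le m$, the relation $t\in Q(x)$ being measurable. Suppose that every sequence in $S$ with $x_i\notin Q(x_k)$ for all $i\ne k$ has at most $P$ terms. Then $\lambda(S)\le4mP$.*

*Proof.* Assume $Z=\lambda(S)>0$, and draw $N=\lceil Z/(2m)\rceil$ independent points from $\lambda|_S/Z$. Keep $x_k$ if no other sampled point lies in $Q(x_k)$. This has probability at least $1-(N-1)m/Z\ge1/2$. At most $P$ points are kept, so $P\ge N/2$. ∎

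**Lemma 3.** *For every $\mu$ on $\Omega$, $\iint K_b^2\,d\mu\,d\mu\le4e\,P_2(b/5)$.*

*Proof.* Let $\sigma(x)=\max_{\theta\in\Theta}\pi(x,\theta)$, and let $\theta(x)$ be the lexicographically first maximizer. By (2.3), $K_b(x,t)\le\sigma(x)$, so $\iint K_b^2\le\int\sigma\,d\mu$. Apply Lemma 2 with $S=\Omega$, $d\lambda=\sigma\,d\mu$ and
$$Q(x)=\{t:\pi(t,\theta(x))\ge\sigma(t)/e\}.$$
The first equation in (2.3) gives $\lambda\{Q(x)\}\le e$.

Suppose that $x_i\notin Q(x_k)$ for all $i\ne k$. Put
$$g_k(x)=\theta(x_k)\cdot T(x)-\kappa\{\theta(x_k)\}+|x|^2.$$
Each $g_k$ is convex, with $|\nabla g_k|\le5$ on $B$. The assumption on the points gives
$$g_i(x_i)>g_k(x_i)+b\ge g_k(x_k)+\nabla g_k(x_k)\cdot(x_i-x_k)+b.$$
Thus the points form a $(b/5)$-packing of type 2. ∎

Stromme (2023) bounded the squared $L^2$ norm of an entropic density by a covering number at scale $b$. That bound is of order $b^{-d}$ and would give only the rate of a histogram here. By (3.2), the bound in Lemma 3 is always $O(b^{-d/2})$ as $b\to0$.

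Without the mass constraint the kernel can be optimized separately at each point, in the manner of Sacks and Ylvisaker (1978).

**Lemma 4.** *For every $\mu$ on $\Omega$ and $b>0$,*
$$R_1(\mu,n)\le C\Big\{b^2+n^{-1}\sum_{l\ge0:\ 2^lb<4}P_1(2^lb)\Big\}. \tag{3.3}$$

*Proof.* With $g$ ranging over the square integrable $\mu$-densities, define
$$\varepsilon(x)=\inf_g\Big\{\Big|\int(t-x)g(t)\,d\mu(t)\Big|+\int|t-x|^2g(t)\,d\mu(t)+n^{-1/2}\|g\|\Big\}.$$
Then $n^{-1/2}\le\varepsilon\le7$. Using a countable dense set of $g$, we can choose $K(x,\cdot)$ measurably so that the expression in braces is at most $2\varepsilon(x)$. By (2.1) and (2.2), $R_1(\mu,n)\le12\int\varepsilon^2d\mu$.

The minimax theorem (Sion (1958)) applies to a continuous function which is affine on a compact convex set in one argument and convex in the other. It gives
$$\varepsilon(x)=\max_{|p|\le1}\inf_g\Big[\int\{|t-x|^2-p\cdot(t-x)\}g(t)\,d\mu(t)+n^{-1/2}\|g\|\Big].$$
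If $\varepsilon(x)>2a$, choose $p(x)$ for which the infimum exceeds $2a$. The infimum is Lipschitz in $p$, so the choice can be made measurably from a countable set. Put
$$Q(x)=\{t:|t-x|^2-p(x)\cdot(t-x)<a\}.$$
If $\mu\{Q(x)\}>0$, taking $g$ uniform on $Q(x)$ shows that $2a<a+[n\mu\{Q(x)\}]^{-1/2}$. Hence $\mu\{Q(x)\}\le1/(na^2)$ in all cases, and Lemma 2 gives
$$\mu(\varepsilon>2a)\le4P_1(a)/(na^2).$$
Summing over the sets $\{2a<\varepsilon\le4a\}$ with $a=2^lb$ proves (3.3). ∎

## 4. Global properties

The packing numbers determine the minimax risks through
$$r_j(n)=\inf_{b>0}\{b^2+P_j(b)/n\}.$$

**Theorem 1.** *For every non-empty compact $\Omega\subset B$ and every $n\ge1$,*
$$R_0(\Omega,n)+n^{-1}\asymp r_0(n),\qquad R_2(\Omega,n)+n^{-1}\asymp r_2(n),$$
$$c\,r_1(n)\le R_1(\Omega,n)+n^{-1}\le C\,r_1(n)\log(2n).$$
*The constants depend only on $d$. The upper bound for $R_2$ is attained by the transport kernel, with a bandwidth depending only on $\Omega$ and $n$.*

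The statement for $R_0$ follows from standard arguments and is included for comparison. The other two lower bounds come from the next lemma, which also applies to a fixed $\mu$. Its proof uses the quadratic test functions of Korovkin (1960).

**Lemma 5.** *Let $p$ and $\phi$ be measurable, with $|p|\le1$, and put*
$$D_1(t,x)=|t-x|^2-p(x)\cdot(t-x),\qquad D_2(t,x)=\phi(t)-\phi(x)-p(x)\cdot(t-x).$$
*Let $j\in\{1,2\}$ and $b,N>0$. Suppose that $D_j(t,x)\ge0$ for all $t,x$ in a set of full $\mu$-measure, and that $\mu\{t:D_j(t,x)<b\}\le1/N$ for all $x$ in this set. Then*
$$R_j(\mu,n)+n^{-1}\ge c\min(b^2,N/n). \tag{4.1}$$

*Proof.* If $j=2$, the condition $D_2\ge0$ makes $\phi$ 1-Lipschitz on the given set, so we may assume $|\phi|\le2$. In both cases $D_j\le6$. The claim is trivial for $N\le1$, so we may assume $b\le6$.

Let $K\in\mathcal K_j$ have maximal MISE $\rho^2$. The class $\mathcal F(\mu)$ contains 1 and $1+(T_l-\int T_l\,d\mu)/2$ for each coordinate $T_l$ of $T$. Hence $\|K1-1\|\le\rho$ and $\|KT_l-T_l\|\le5\rho$. It follows that
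$$x\mapsto\int K(x,t)\{T(t)-T(x)\}\,d\mu(t)$$
has norm at most $C\rho$. If $K$ has unit mass, we also have
$$\iint K(x,t)\{\phi(t)-\phi(x)\}\,d\mu\,d\mu=\int\phi\,(1-K1)\,d\mu\le2\rho.$$
Using (2.6), we obtain $\iint KD_j\le C\rho$ in both cases.

Suppose that $\rho\le cb$ with $c$ small. Then $\iint K\ge3/4$, while the set $\{D_j\ge b\}$ contributes at most $1/4$ to this integral. The set $\{D_j<b\}$ has product measure at most $1/N$, so $\iint K^2\ge N/4$ by the Cauchy–Schwarz inequality. The integrated variance at $f=1$ now gives
$$\rho^2\ge n^{-1}\Big(\iint K^2-\|K1\|^2\Big)\ge(N/4-2)/n.\qquad∎$$

*Proof of Theorem 1.* For $j=2$ the upper bound follows from (2.2) and Lemmas 1 and 3. For $j=1$, use (3.3) with $b\ge n^{-1/2}$. This restriction is harmless because $r_1(n)\ge1/n$, and the sum then has $O(\log 2n)$ terms. For $j=0$, a maximal packing gives a partition of $\Omega$ into $P_0(b)$ cells of radius at most $\sqrt b$. The orthogonal projection in $L^2(\mu)$ onto the piecewise affine functions has $\|Kf-f\|\le b$ and $\iint K^2\le(d+1)P_0(b)$.

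For the lower bounds take $b^2=r_j(n)/2$. Then $N=P_j(b)$ satisfies $N/n\ge r_j(n)/2$. Let $\mu$ be uniform on a packing of this size. It suffices to prove (4.1), and for $j=1,2$ this is Lemma 5.

For $j=0$ we may assume $N\ge2$, so that $b\le4$. By placing smooth bumps of radius $\sqrt b/2$ at the points, we see that $\mathcal F(\mu)$ contains the densities $f(x_k)=1+cb(\zeta_k-\bar\zeta)$ for all signs $\zeta_k$, where $\bar\zeta$ is their mean. Let $\Pi$ be the projection onto the functions with mean zero. The integrated squared bias, averaged over the signs, is at least $c^2b^2\|(K-I)\Pi\|_{\rm HS}^2/N$, in terms of the Hilbert–Schmidt norm. The integrated variance at $f=1$ is $\|K\Pi\|_{\rm HS}^2/n$. The two squared norms add up to at least $(N-1)/2$, which gives (4.1). ∎

## 5. Supports of a given dimension

Let $\mathcal N(S,\tau)$ be the least number of balls of radius $\tau$ that cover $S$. Let $\mathcal S(s,A)$ be the class of non-empty compact $\Omega\subset B$ with $\mathcal N(\Omega,\tau)\le A\tau^{-s}$ for $0<\tau\le1$. In this section constants may also depend on $s$ and $A$.

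For $u\in[0,1/2]^m$ and $w\in[0,1]$, define
$$M(u,w)=\sum_{l=1}^m\min\{u_l,(w-u_l)_+\},\qquad F(u)=\min_w\{s(1-w)+M(u,w)\}.$$
Put $\nu(s,m)=\max_uF(u)$, with $\nu(s,0)=0$.

**Theorem 2.** *Let $0<s\le d$ and $A\ge1$, and put*
$$\nu_0=s/2,\qquad\nu_1=\max\{s/2,\ \nu(s,d-1)\},\qquad\nu_2=\nu(s,d).$$
*For $j=0,1,2$ and all large $n$,*
$$c\,n^{-2/(2+\nu_j)}\le\sup_{\Omega\in\mathcal S(s,A)}R_j(\Omega,n)\le C\,n^{-2/(2+\nu_j)}(\log n)^2.$$
*Moreover, there is a single $\Omega\in\mathcal S(s,6)$ with $R_j(\Omega,n)=n^{-2/(2+\nu_j)+o(1)}$ for all three $j$.*

We first evaluate the exponents.

**Lemma 6.** *For $0<s\le m$,*
$$\frac{sm}{s+m}\le\nu(s,m)\le s(1-2^{-m/s}),$$
*with equality on the right if $s$ is an integer dividing $m$. Also $\nu(s,m+1)>\nu(s,m)$.*

*Proof.* Taking every $u_l=s/(s+m)$ gives $F(u)=sm/(s+m)$.

For the upper bound, note that $M(u,w)=\int_0^wh$, where $h=\sum_l1_{[u_l,2u_l]}$. Let $w_0=2^{-m/s}$. Since $M(u,w)\ge F(u)-s(1-w)$,
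$$\begin{aligned}m\log2\ge\int_0^1\frac{h(w)\,dw}{\max(w,w_0)}&=M(u,1)+\int_{w_0}^1\frac{M(u,w)}{w^2}\,dw\\&\ge\frac{F(u)-s(1-w_0)}{w_0}+s\log\frac1{w_0}.\end{aligned}$$
The last term equals $m\log2$, so $F(u)\le s(1-w_0)$. If $s$ divides $m$, let $u$ consist of $s$ copies of each of $1/2,1/4,\dots,w_0$. Then $M(u,w)=s(w-w_0)_+$, and equality holds.

Finally, append a small coordinate $\delta$ to a maximizing $u$. The expression being minimized increases by $\delta$ for $w\ge2\delta$. For $w<2\delta$ it is at least $s(1-2\delta)$, which exceeds $\nu(s,m)$. ∎

Taking $w=1$ shows that $\nu(s,m)\le m/2$ for all $s$. Together with Lemma 6, this shows that $\nu_1=\nu_0$ exactly when $s\ge d-1$, and that $\nu_2=\nu_0$ exactly when $s=d$. For $s<d-1$ the three exponents are distinct. For $s=1$ and $d=3$ they are $1/2$, $3/4$ and $7/8$. As $d\to\infty$ with $s$ fixed, both constrained rates approach the histogram rate $n^{-2/(2+s)}$.

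The main step towards Theorem 2 is a count of type 2 packings. A bound at a single scale, such as (3.2), is not enough, because the points may be spaced differently in different directions. We attach an ellipsoid to each point and compare volumes at every scale. The ellipsoids come from the Laplace transform of a log-concave density, as in Bubeck and Eldan (2019). Counting through primal and dual volumes is familiar from polytope approximation (Arya *et al.* (2012)).

**Lemma 7.** *Let $1\le m\le d$ and $0<b\le1/2$. Let $S_1,\dots,S_J$ be $b$-packings of type 2 in $\mathbb R^m$ such that $\sum_r\mathcal N(S_r,\tau)\le A'\tau^{-s}$ for $0<\tau\le1$. Then they have at most $CA'b^{-\nu(s,m)}\log(1/b)$ points in total.*

*Proof.* Consider first one packing $S=\{x_k\}$. We show that there are $u^{(k)}\in[0,1/2]^m$ with
$$\sum_kb^{M(u^{(k)},w)}\le C\,\mathcal N(S,b^{1-w})\qquad(0\le w\le1). \tag{5.1}$$

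*Step 1: a smooth convex function.* Let $\Phi$ be the maximum of the functions $\phi_k+p_k\cdot(x-x_k)$ and $|x|-C_0$. Here $C_0$ is chosen so that $|x_k|-C_0\le\phi_k-b$ for all $k$. The convex conjugate $\Phi^*$ is bounded on the closed unit ball and infinite outside it. The function
$$V_k(p)=\Phi^*(p)-p\cdot x_k+\phi_k$$
is convex and non-negative, and it vanishes at $p_k$. For $i\ne k$, every function in the maximum is convex and lies at least $b$ below $\Phi$ at one of $x_i,x_k$. Therefore
$$V_i(p)+V_k(p)\ge\phi_i+\phi_k-2\Phi\{(x_i+x_k)/2\}\ge b.$$

Put $\beta=b/(4m)$ and
$$\Psi(x)=\beta\log\int_{|p|\le1}\exp[\{p\cdot x-\Phi^*(p)\}/\beta]\,dp.$$
Let $E_x$ refer to the log-concave density proportional to the integrand. Then $\nabla\Psi(x)=E_xp$ has length at most one, and $\nabla^2\Psi(x)=\mathrm{Cov}_x(p)/\beta$ is positive definite.

For $t\ge1$, convexity gives $tV_k(p_k+z/t)\le V_k(p_k+z)$, and so $\int e^{-tV_k/\beta}\ge t^{-m}\int e^{-V_k/\beta}$. Differentiating at $t=1$ yields $E_{x_k}V_k\le m\beta$. Since $V_k-V_i$ equals $p\cdot(x_i-x_k)$ plus a constant,
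$$\begin{aligned}\{\nabla\Psi(x_i)-\nabla\Psi(x_k)\}\cdot(x_i-x_k)&=E_{x_i}(V_k-V_i)+E_{x_k}(V_i-V_k)\\&\ge2(b-2m\beta)=b.\end{aligned}\tag{5.2}$$

*Step 2: disjoint ellipsoids.* Define the norms
$$|y|_x^2=y\cdot\nabla^2\Psi(x)y/\beta=\mathrm{Var}_x(p\cdot y)/\beta^2.$$
A centred linear function $Z$ of a log-concave random vector satisfies $EZ^4\le C(EZ^2)^2$ (Borell (1974)). The derivative of a variance along the exponential family is a third central moment, so the Cauchy–Schwarz inequality gives, for $y\ne0$,
$$\Big|\frac d{dt}\log|y|_{x+tz}\Big|\le C|z|_{x+tz}.$$
With $y=z$, this says that $1/|z|_{x+tz}$ is Lipschitz in $t$. Substituting back, we find a constant $\eta\in(0,1)$ such that
$$|z|_x\le\eta\quad\text{implies}\quad\tfrac12|y|_x\le|y|_{x+z}\le2|y|_x\ \text{ for all }y. \tag{5.3}$$
The ellipsoids $G_k=\{x:|x-x_k|_{x_k}\le\eta/5\}$ are disjoint. Indeed, if $G_i$ met $G_k$, then (5.3) would give $|x_i-x_k|_{x_k}\le\eta$. The left side of (5.2) would then be at most $4\beta\eta^2<b$.

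*Step 3: volumes.* Write the eigenvalues of $\nabla^2\Psi(x_k)$ as $\beta/a_l^2$, so that $G_k$ has semi-axes $\eta a_l/5$. For $0<\tau\le1$, the map $x\mapsto x+\tau\nabla\Psi(x)$ is injective and moves points by at most $\tau$. By (5.3), the image of $G_k\cap\{|x-x_k|\le\tau\}$ has volume at least
$$c\prod_l\min(a_l,\tau)\Big(1+\frac{\tau b}{a_l^2}\Big)\ge c\,\tau^m\prod_l\min\Big\{1,\ \max\Big(\frac{a_l}\tau,\frac b{a_l}\Big)\Big\}.$$
Replacing $a_l$ by the nearest point of $[b,\sqrt b]$ does not increase the last product. Write this point as $b^{1-u_l}$, which defines $u^{(k)}$. For $\tau=b^{1-w}$ the product becomes $b^{M(u^{(k)},w)}$. The images are disjoint and lie within $2\tau$ of $S$, in a set of volume at most $C\tau^m\mathcal N(S,\tau)$. This proves (5.1).

*Step 4: counting.* Summing (5.1) over all the packings gives, for each $w$,
$$\sum_kb^{\,s(1-w)+M(u^{(k)},w)}\le CA'.$$
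For each point, the exponent is at most $\nu(s,m)$ at some $w$, and it is Lipschitz in $w$. So on a grid of $O\{\log(1/b)\}$ equally spaced values of $w$, every point contributes at least $cb^{\nu(s,m)}$ to one of the sums. ∎

*Proof of the upper bounds in Theorem 2.* We show that
$$P_j(b)\le Cb^{-\nu_j}\log^2(1/b)\qquad(b\le1/2).$$
The result then follows from Theorem 1 and (3.3) with $b=n^{-1/(2+\nu_j)}$. The case $j=0$ is immediate, and $j=2$ is Lemma 7.

Consider a packing of type 1. Its points with $|p_k|\le\sqrt b$ are $\sqrt b/2$ apart, so there are at most $Cb^{-s/2}$ of them. Divide the other points into groups according to three features:

- the power of two $\rho$ with $\rho\le|p_k|_\infty<2\rho$, which satisfies $\sqrt{b/(4d)}\le\rho\le1$;
- the index and sign of a largest coordinate of $p_k$;
- the cube containing $x_k$ in a grid of cubes of diameter $\rho/2$.

Within a group, after permuting and reflecting the axes, write $x_k=(y_k,z_k)$ with $z_k\in\mathbb R$, and $p_k=\gamma_k(q_k,-1)$. Here $\rho\le\gamma_k<2\rho$ and $|q_k|\le\sqrt d$. Dividing the packing inequality by $\gamma_k$ gives
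$$z_i-z_k-q_k\cdot(y_i-y_k)+|x_i-x_k|^2/\rho\ge b/(2\rho). \tag{5.4}$$
Order a pair so that $z_i\le z_k$. Since $|x_i-x_k|\le\rho/2$, (5.4) implies $|z_i-z_k|\le3\sqrt d\,|y_i-y_k|$. Hence $|x_i-x_k|^2\le10d\,|y_i-y_k|^2$.

If $d=1$, each group therefore has one point. Summing $C\rho^{-s}$ over $\rho$ gives
$$P_1(b)\le Cb^{-s/2}\qquad(d=1). \tag{5.5}$$

If $d\ge2$, fix a member $x_0$ of the group and put $\tilde y_k=(y_k-y_0)/\rho$. Use the heights $z_k/\rho+10d|\tilde y_k|^2$ and the slopes $q_k+20d\tilde y_k$, both divided by $11d$. By (5.4), the $\tilde y_k$ form a packing of type 2 in $\mathbb R^{d-1}$ at level $b/(22d\rho^2)\le1/2$.

A ball of radius $\rho\tau\le\rho$ meets a bounded number of the cubes. So the covering numbers at scale $\tau$ of all the rescaled groups with a given $\rho$ add up to at most $C(\rho\tau)^{-s}$. By Lemma 7, these groups contain at most
$$C\rho^{-s}(\rho^2/b)^{\nu(s,d-1)}\log(1/b)\le Cb^{-\nu_1}\log(1/b)$$
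points. There are $O\{\log(1/b)\}$ values of $\rho$, and the bound follows. ∎

*Proof of the lower bounds in Theorem 2.* Fix $u\in[0,1/2]^m$ and a positive integer $L$, and put $k_l=\lfloor u_lL\rfloor$. Consider the product grid whose $l$th coordinate takes the values
$$i\,2^{k_l-L},\qquad 0\le i<2^{k_l}.$$
It lies in $[0,1)^m$. The convex function $\phi(x)=\sum_l2^{L-2k_l}x_l^2$ has partial derivatives between 0 and 2 on the convex hull of the grid. For distinct grid points,
$$\phi(t)-\phi(x)-\nabla\phi(x)\cdot(t-x)\ge2^{-L}. \tag{5.6}$$

We thin the grid so that it satisfies the covering condition. The free binary digits of coordinate $l$ occupy the positions from $L-2k_l+1$ to $L-k_l$. The total number of free digits beyond position $h$ is therefore
$$e(h)=\sum_l\min\{k_l,(L-h-k_l)_+\}\ge L\,M(u,1-h/L)-m.$$
Start with the unit cube. For $h=1,\dots,L$, consider the half-open dyadic cubes of side $2^{-h}$ which meet the grid and whose parent was kept. Keep $\lfloor2^{sh}\rfloor$ of them, or all of them if there are fewer. Each kept cube of side $2^{-h+1}$ has $2^{e(h-1)-e(h)}$ children meeting the grid. So the number of grid points that remain is
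$$\min_{0\le h\le L}\lfloor2^{sh}\rfloor2^{e(h)}\ge2^{LF(u)-m-1}.$$
The resulting set $S$ meets at most $2^{sh}$ dyadic cubes of side $2^{-h}$, for every $h\ge0$. We use it in three ways.

- For type 2, take $m=d$ and a maximizing $u$, and use (5.6).
- For type 0, take $m=d$ and every $u_l=1/2$. Then $F(u)=s/2$, and the squared distances are at least $2^{-L-1}$.
- For type 1, use the type 0 set if $\nu_1=s/2$. Otherwise take $m=d-1$ and a maximizing $u$, and use the points $(x,\phi(x))$ with $x\in S$. Let $p$ be a fixed small multiple of $(\nabla\phi(x),-1)$. Then (5.6) gives the type 1 inequality.

The map $x\mapsto(x,\phi(x))$ is Lipschitz on $S$, uniformly in $L$. After shrinking by a constant factor, we thus obtain sets $S_{j,L}\in\mathcal S(s,1)$. Each is a $c2^{-L}$-packing of type $j$ with at least $c2^{\nu_jL}$ points. Choosing $2^L\asymp n^{1/(2+\nu_j)}$ and applying Theorem 1 gives the lower bounds.

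Finally, let $\Omega$ be the union of $\{0\}$ and all the sets $L^{-2/s}S_{j,L}$. It is compact, and
$$\mathcal N(\Omega,\tau)\le1+3\tau^{-s}\sum_LL^{-2}\le6\tau^{-s}.$$
Shrinking by a factor $a\le1$ turns a $b$-packing of any type into an $a^2b$-packing. So the lower bounds hold on $\Omega$ with the loss of a power of $\log n$. ∎

## 6. Examples

*Sets of positive volume.* Let $\mu$ be the normalized Lebesgue measure on any Borel subset of $B$ with positive volume. By (3.2) and Lemmas 1 and 3, the transport kernel with $b=n^{-2/(d+4)}$ has MISE at most $Cn^{-4/(d+4)}$, where $C$ depends only on $d$. No condition on the boundary is needed. Lemma 5 with $j=1$ and $p=0$ shows that no non-negative kernel has a faster rate over $\mathcal F(\mu)$.

*Smooth manifolds.* Suppose that $\Omega$ is covered by finitely many images of $[0,1]^m$ under $C^2$ maps. Pull a type 2 packing back through one of the maps, and add a large multiple of $|y_k|^2$ to the heights, where $y_k$ are the preimages. By Taylor's formula, the result is a type 2 packing in $[0,1]^m$ at a level proportional to $b$. Thus (3.2) gives $P_2(b)=O(b^{-m/2})$. The same kernel (2.4), with $b=n^{-2/(m+4)}$, has MISE $O(n^{-4/(m+4)})$ for every $\mu$ on $\Omega$.

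*Boxes and the factor $x^{-1/2}$.* Let $\mu$ be uniform on $\prod_l[0,\ell_l]\subset B$. Apply Lemma 5 with $\phi(x)=\sum_lx_l^2/(2\sqrt d\,\ell_l)$ and $p=\nabla\phi$. The set $\{t:D_2(t,x)<b\}$ has measure at most $C\prod_l\min(1,\sqrt{b/\ell_l})$. Together with (3.2), this gives, uniformly in the side lengths,
$$R_2(\mu,n)+n^{-1}\asymp\inf_b\Big\{b^2+n^{-1}\prod_l\big(1+\sqrt{\ell_l/b}\,\big)\Big\}.$$
For unrestricted kernels, $\ell_l/\sqrt b$ suffices in place of $\sqrt{\ell_l/b}$. Now
$$\sqrt{\ell/b}=\tfrac12\int_0^\ell(bx)^{-1/2}dx,$$
and the integrand is, up to a constant, the variance factor found by Chen (2000). In this integrated sense, the variance inflation of the gamma kernel is unavoidable for non-negative kernels of unit mass. On a rectangle with sides $1/2$ and $n^{-1/5}$, for instance, $R_0(\mu,n)=O(n^{-4/5})$ whereas $R_2(\mu,n)\asymp n^{-11/15}$.

*The Cantor measure.* The rates can also differ for one fixed measure on the line. Let $\mu$ be the middle-third Cantor measure, $H$ its distribution function, and $s=\log2/\log3$. By (3.3), (5.5) and Lemma 5 with $p=0$,
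$$R_1(\mu,n)\asymp n^{-4/(4+s)}.$$

In a type 2 packing on the line, (3.1) shows that the slopes increase, by at least $b/\tau$ across each gap of length at most $2\tau$. There are fewer than $\mathcal N(\Omega,\tau)$ longer gaps. Hence $P_2(b)\le\mathcal N(\Omega,\tau)+2\tau/b$, which gives $P_2(b)=O(b^{-s/(1+s)})$.

For the lower bound take $\phi(x)=\int_0^xH$ and $p=H$. Suppose that $|H(t)-H(x)|\ge3\cdot2^{-k}$. Then between $x$ and $t$ there is an interval of length $3^{-k}$ on which $|H-H(x)|\ge2^{-k}$, so $D_2(t,x)\ge6^{-k}$. Since $H$ maps $\mu$ to the uniform distribution, Lemma 5 applies with $b=6^{-k}$ and $N=2^k/6$. Therefore
$$R_2(\mu,n)\asymp n^{-(2+2s)/(2+3s)}.$$
The two exponents are about 0.864 and 0.838. For this measure, requiring a non-negative kernel estimate to integrate to one costs a power of $n$.
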